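\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Lf}{\mathbf{L}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Leaf Identification from the Discrete Score via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal order can be learned by repeatedly finding and deleting a leaf of the underlying DAG. For categorical data, the main theorem of Vo, Le, Zhao, Bonilla and Phung states that, if randomness does not decrease along edges, the leaves are exactly the nodes whose singleton conditionals are most random on average. This paper replaces their lemma and two-part proof by one chain of inequalities, which needs neither the Markov blanket theorem nor positivity of the distribution. The chain shows that the maximizers are precisely the leaves of greatest local randomness. It thus proves in full generality that every maximizer is a leaf, and it proves the converse in every model where the converse is true. As printed, the converse is false: a three-node model refutes it for all randomness measures. We restore a two-sided criterion under the original hypotheses by showing that one run of the original algorithm determines every leaf.
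\end{abstract}

\section{Introduction}

Ordering-based causal discovery reduces the search for a \textit{directed acyclic graph} (DAG) to the search for a topological order. Score matching methods build this order from its end, using a statistic of the data distribution to detect a \textit{leaf}, that is, a node without children \cite{rolland,xu}.

Vo et al.\ \cite{vo} carry this programme over to categorical variables. They assign to node $i$ the value $V_i=\E[\phi(\br_i)]$, where $\br_i$ is the conditional law of $X_i$ given all other variables and $\phi$ is a measure of randomness such as entropy. Under three conditions recalled below, their Theorem~1 asserts that
\begin{equation}\label{eq:claim}
 j \text{ is a leaf}\quad\Longleftrightarrow\quad j\in\argmax_{i} V_i .
\end{equation}
Their algorithm relies on the direction ``$\Leftarrow$''. The proof reduces each singleton conditional to a Markov blanket, establishes a lemma comparing blankets with parent sets, and then argues the two directions separately. We ask: \textbf{how much of this argument does leaf identification need?} It is enough to compare a node with one leaf below it. The same comparison shows that ``$\Rightarrow$'' has to be corrected.

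\paragraph{Contributions.}
\begin{itemize}
\item We determine $\argmax_i V_i$ exactly, in a few lines and for every randomness measure (Theorem~\ref{thm:main}). This gives ``$\Leftarrow$'' with one hypothesis fewer, and gives ``$\Rightarrow$'' whenever it holds.
\item We show that ``$\Rightarrow$'' can fail under all the hypotheses of \cite{vo}, so that (\ref{eq:claim}) cannot be proved as printed (Proposition~\ref{prop:counter}).
\item We give a correct equivalence that identifies all leaves from the distribution, with no added hypothesis (Proposition~\ref{prop:all}).
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.} Let $[d]=\{1,\dots,d\}$. The variables $X_1,\dots,X_d$ take finitely many values. We write $X_S=(X_i)_{i\in S}$ and $X_{-i}=X_{[d]\setminus\{i\}}$. For $i\notin S$, the conditional law of $X_i$ given $X_S$ is the random probability vector
\[
 \bp_{i\mid S}:=\big(\Pr(X_i=k\mid X_S)\big)_k ,
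\]
padded with zeros to a length common to all nodes. Statements about random quantities are meant almost surely. In this notation the law of total probability reads
\begin{equation}\label{eq:tower}
 \E[\,\bp_{i\mid S}\mid X_T\,]=\bp_{i\mid T}\qquad\text{for } T\subseteq S .
\end{equation}

\subsection{Structural Causal Model}

Let $\G$ be a DAG on $[d]$ with set of leaves $\Lf$. The parents of $i$ form the set $\pa_i$, and its non-descendants other than $i$ form the set $\nd_i$. The Markov blanket $\mb_i$ consists of the parents, children and co-parents of $i$. Our proof uses only that $\pa_i\subseteq\mb_i\subseteq[d]\setminus\{i\}$.

The data follow a \textit{structural causal model} (SCM) $X_i:=f_i(X_{\pa_i},U_i)$ with mutually independent noises $U_i$. The vector $X_{\nd_i}$ is a function of the noises other than $U_i$, so it is independent of $U_i$. This gives the Markov property
\begin{equation}\label{eq:markov}
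 \bp_{i\mid\nd_i}=\bp_{i\mid\pa_i}.
\end{equation}

\subsection{Discrete Score and Randomness}

Generalized score matching \cite{lyu} represents a discrete distribution by its singleton conditionals $\br_i:=\bp_{i\mid[d]\setminus\{i\}}$. In \cite{vo} these are called the \textbf{reciprocal discrete score functions}.

\begin{definition}[Measure of randomness \cite{hickey,vo}]\label{def:phi}
On a finite probability simplex, a measure of randomness is a continuous, symmetric, strictly concave real function $\phi$.
\end{definition}

As in \cite{vo}, put $\phi(X_i\mid X_S):=\E[\phi(\bp_{i\mid S})]$. Our only tool is Jensen's inequality. If a random probability vector $R$ and a random variable $Z$ take finitely many values, then
\begin{equation}\label{eq:jensen}
 \E[\phi(R)]\le\E\big[\phi(\E[R\mid Z])\big],\quad\text{strictly unless $R$ is a function of $Z$.}
\end{equation}
This is strict concavity for a finite mixture, applied on each event $\{Z=z\}$ and averaged over $z$.

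\section{Finding Leaves by Conditioning}

The principle that leaves are hardest to predict from the other variables goes back at least to linear models. Ghoshal and Honorio \cite{ghoshal} and Chen, Drton and Wang \cite{chen} obtain it from a formula for the diagonal of the precision matrix.

\texttt{OLEM} \cite{tao} applies the principle to entropy in additive noise models. Its analysis conditions first on non-descendants and then on descendants, so that the loss of entropy is a conditional mutual information and no blanket is needed. That loss is assumed to exceed the relevant difference of noise entropies, which makes strictness part of the hypothesis. Shah, Birmpa and Morrison \cite{shah} treat a likelihood-based risk in linear models. They get a weak inequality by comparison with the parental predictor, and a strict one under a regularity condition on the noise. Neither result covers general categorical mechanisms or general $\phi$.

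The closest argument to ours is that of Vo et al.\ \cite[Appendix~A.1]{vo}. The use of strict Jensen and the descent to a leaf both come from there. Table~\ref{tab:compare} shows what we keep and what we remove. Among the latter is their first assumption.

\begin{condition}[Non-degeneracy]\label{c:pos}
Every entry $p(x_i\mid x_{\pa_i})$ of every conditional probability table is positive.
\end{condition}

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Ingredient & Vo et al.\ \cite{vo} & Appendix~\ref{app:main}\\
\midrule
Strict Jensen inequality & yes & yes\\
Directed path to a leaf & yes & yes\\
Markov property at a leaf & yes & yes\\
\midrule
Markov blanket theorem, $\br_i=\bp_{i\mid\mb_i}$, at non-leaves & yes & no\\
Upward closure of maximizers in induced subgraphs & yes & no\\
A separate argument for each direction & yes & no\\
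Positivity (Condition~\ref{c:pos}) assumed & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Leaf Identification via a Single Inequality}

Each node carries two numbers, the observable \textit{criterion} $V_i$ and the \textit{local randomness} $h_i$:
\[
 V_i:=\E[\phi(\br_i)]=\phi(X_i\mid X_{-i}),\qquad h_i:=\phi(X_i\mid X_{\pa_i}).
\]
We keep the names and numbers that the remaining two hypotheses have in \cite{vo}.

\begin{condition}[Strict Markov blanket gain]\label{c:gain}
If $i$ is not a leaf, then $\bp_{i\mid\mb_i}$ is not a function of $X_{\pa_i}$.
\end{condition}

Spelled out, two blanket configurations of positive probability agree on the parents and give different laws to $X_i$. This is the standing assumption that \cite{vo} imposes before its theorem and uses in its proof.

\begin{condition}[Non-decreasing randomness]\label{c:mono}
$h_i\le h_j$ for every edge $i\to j$ of $\G$.
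\end{condition}

\subsection{Identification of a Leaf}

\begin{theorem}\label{thm:main}
Let $X$ follow a discrete SCM, let $\phi$ be a measure of randomness, and assume Conditions~\ref{c:gain} and~\ref{c:mono}. Then
\[
 \argmax_{i\in[d]}V_i=\argmax_{l\in\Lf}h_l .
\]
In particular, every maximizer of $V$ is a leaf, and (\ref{eq:claim}) holds for all $j$ if and only if all leaves have the same local randomness.
\end{theorem}

The proof, in Appendix~\ref{app:main}, is the chain
\[
 V_i<h_i\le h_l=V_l
\]
for a non-leaf $i$ and a leaf $l$ below it. The theorem yields the full equivalence (\ref{eq:claim}) when $\G$ has one leaf. It also does so when $h$ is non-decreasing along \emph{every} topological order, because each leaf comes last in some order. Condition~\ref{c:mono}, however, never compares two leaves.

\begin{proposition}\label{prop:counter}
There is an SCM on three binary variables such that, for every measure of randomness, Conditions~\ref{c:pos}--\ref{c:mono} hold and some leaf does not maximize $V$.
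\end{proposition}

The model is given in Appendix~\ref{app:counter}. The argument for ``$\Rightarrow$'' in \cite{vo} produces \emph{some} leaf of maximal local randomness, whereas the statement needs this of \emph{every} leaf.

\subsection{Identification of All Leaves}

The leaves missed by the maximum can still be recognized. Consider the order search of \cite[Algorithm~1]{vo}, with exact conditionals and arbitrary tie-breaking. It starts from $S=[d]$. Each round deletes from $S$ a node that attains the \textit{winning value}
\[
 \max_{i\in S}\ \phi(X_i\mid X_{S\setminus\{i\}}).
\]
Let $m_j$ be the smallest winning value up to and including the round that deletes $j$.

\begin{proposition}\label{prop:all}
Under Condition~\ref{c:mono}, $m_j=h_j$ for every node $j$. If Condition~\ref{c:gain} also holds, then
\[
 j\text{ is a leaf}\quad\Longleftrightarrow\quad V_j=m_j .
\]
\end{proposition}

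The proof is in Appendix~\ref{app:all}. Claim (\ref{eq:claim}) compares $V_j$ with the first winning value. Comparing it with the running minimum instead makes the claim true, and uses only numbers that the algorithm already computes.

\subsection{Connection to the Variance Criterion}

Corollary~1 of \cite{vo} applies (\ref{eq:claim}) to $\phi=-\Var$, where $\Var(\bp)$ is the variance of $\log p_k$ when $k$ is drawn from $\bp$. This function falls outside Definition~\ref{def:phi}. Indeed,
\[
 \Var(t,1-t)=t(1-t)\log^2\frac{1-t}{t}
\]
vanishes at $t=0$ and $t=1/2$ and is positive in between, so it is not convex.

The conclusion can fail as well. Let $X_1=U_1$ and $X_2=X_1\oplus U_2$, where $\oplus$ is addition modulo~$2$ and the noises are independent Bernoulli$(1/10)$ variables. Conditions~\ref{c:pos}--\ref{c:mono} hold, the last with equality. Given $X_2=1$, the variable $X_1$ is uniform. Given $X_2=0$, an event of probability $82/100$, it is Bernoulli$(1/82)$. Hence
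\[
 \E[\Var(\br_1)]=\tfrac{81}{2050}\log^2 9<\tfrac{9}{100}\log^2 9=\E[\Var(\br_2)],
\]
and the criterion selects the root. Concavity therefore cannot be dropped from Theorem~\ref{thm:main}.

\section{Limitations and Conclusion}

One application of Jensen's inequality, taken directly from the singleton conditional to the parents, gives all that is true in (\ref{eq:claim}). The simplification consists in removing steps from the argument of \cite{vo}, and it brings in no new tool. The literal equivalence is false, and Theorem~\ref{thm:main} and Proposition~\ref{prop:all} take its place.

Our results concern the population distribution and do not address estimation of the score. Like the original, Theorem~\ref{thm:main} describes one round of the search. Deleting a leaf changes neither the other assignments nor their local randomness. The theorem therefore iterates to a topological order, provided Condition~\ref{c:gain} holds in each sub-model encountered.

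\appendix

\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.} \textit{Under Conditions~\ref{c:gain} and~\ref{c:mono}, $\argmax_{i\in[d]}V_i=\argmax_{l\in\Lf}h_l$. In particular, (\ref{eq:claim}) holds for all $j$ if and only if $h$ is constant on $\Lf$.}

\begin{proof}
A leaf $l$ has no descendants, so $V_l=h_l$ by (\ref{eq:markov}).

Let $i$ be a non-leaf, and follow edges from $i$ until a leaf $l$ is reached. The vector $\br_i$ is not a function of $X_{\pa_i}$, since otherwise $\bp_{i\mid\mb_i}=\E[\br_i\mid X_{\mb_i}]$ would be that same function, against Condition~\ref{c:gain}. Jensen's inequality (\ref{eq:jensen}), then (\ref{eq:tower}), then Condition~\ref{c:mono} along the path give
\begin{equation}\label{eq:chain}
 V_i=\E[\phi(\br_i)]<\E\big[\phi(\E[\br_i\mid X_{\pa_i}])\big]=h_i\le h_l=V_l .
\end{equation}
So $V$ attains its maximum only on $\Lf$, where it equals $h$.
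\end{proof}

\subsection{Proof for Proposition~\ref{prop:counter}}\label{app:counter}

\textbf{Proposition~\ref{prop:counter}.} \textit{There is an SCM on three binary variables such that, for every measure of randomness, Conditions~\ref{c:pos}--\ref{c:mono} hold and some leaf does not maximize $V$.}

\begin{proof}
Take independent Bernoulli noises $U_1,U_2,U_3$ with parameters $\frac14,\frac14,\frac13$, and set
\[
 X_1=U_1,\qquad X_2=X_1\oplus U_2,\qquad X_3=X_1\oplus U_3 .
\]
The graph is $2\leftarrow1\rightarrow3$, and Condition~\ref{c:pos} is clear. The only non-leaf is the root. The odds of $X_1=1$ are $2$ given $X_2=X_3=1$ and $1/18$ given $X_2=X_3=0$, so Condition~\ref{c:gain} holds. Since
\[
 \big(\tfrac13,\tfrac23\big)=\tfrac56\big(\tfrac14,\tfrac34\big)+\tfrac16\big(\tfrac34,\tfrac14\big),
\]
symmetry and strict concavity give $h_1=h_2=\phi(\frac14,\frac34)<\phi(\frac13,\frac23)=h_3$. Thus Condition~\ref{c:mono} holds, while the leaf $2$ has $V_2=h_2<h_3=V_3$.
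\end{proof}

\subsection{Proof for Proposition~\ref{prop:all}}\label{app:all}

\textbf{Proposition~\ref{prop:all}.} \textit{Under Condition~\ref{c:mono}, $m_j=h_j$ for every node $j$. If Condition~\ref{c:gain} also holds, then $j$ is a leaf if and only if $V_j=m_j$.}

\begin{proof}
By (\ref{eq:tower}) and (\ref{eq:jensen}), $\phi(X_i\mid X_S)\le\phi(X_i\mid X_T)$ whenever $T\subseteq S\subseteq[d]\setminus\{i\}$.

\emph{Upper bound.} Among $j$ and its ancestors, let $i$ be the first to be deleted, and let $S$ be the set at the start of that round. All parents of $i$ are still in $S$, so
\[
 m_j\le\phi(X_i\mid X_{S\setminus\{i\}})\le h_i\le h_j .
\]

\emph{Lower bound.} Take any round whose set $S$ contains $j$. Among $j$ and its descendants in $S$, let $l$ come last in a topological order of $\G$. Then $S\setminus\{l\}\subseteq\nd_l$, so by (\ref{eq:markov}) the winning value is at least
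\[
 \phi(X_l\mid X_{S\setminus\{l\}})\ge\phi(X_l\mid X_{\nd_l})=h_l\ge h_j .
\]

Hence $m_j=h_j$. Finally, $V_j=h_j$ at a leaf, and under Condition~\ref{c:gain} the chain (\ref{eq:chain}) gives $V_j<h_j$ at a non-leaf.
\end{proof}

\section{Related Work}

\paragraph{Ordering-based Causal Discovery.} Leaf criteria based on the continuous score appear in \cite{rolland,xu}, and a discrete score is used for count data in \cite{song}. A parallel line of work builds the order from the roots. Gao and Aragam \cite{gao} do so with conditional entropy. Rajendran et al.\ \cite{rajendran} use Bregman information, and they point out that their argument extends to other uncertainty measures that decrease under conditioning.

\paragraph{Concave Measures of Uncertainty.} The fact that an observation lowers a concave uncertainty function on average is classical, see DeGroot \cite{degroot}. The class of measures used here is that of Hickey \cite{hickey}.

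\paragraph{Greedy Deletion.} The upper bound in Proposition~\ref{prop:all} looks at the first round that touches a fixed set of nodes. This device is borrowed from the analysis of smallest-last orderings \cite{matula} and generalized cores \cite{batagelj}.

\end{document}
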